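# REHEATING ALGORITHMS AND THE GENERIC SUBOPTIMALITY OF ONE–WAY COOLING IN LANGEVIN ANNEALING

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time that Langevin annealing needs in order to end, with probability at least $1-\epsilon$, in the basin of the global minimum of a smooth Morse function on a torus. The temperature schedule is fixed in advance and may depend on the function and on $\epsilon$. Nonincreasing ("one–way") schedules need time at least $\epsilon^{-D+o(1)}$, where $D$ is Catoni's difficulty. We prove that in every dimension, for a $C^\infty$–open and dense set of Morse functions with more than one local minimum, repeated reheating achieves a strictly smaller exponent. For two wells on the circle, we determine the optimal exponent over all schedules. If such a function is also even, one–way cooling attains this exponent if and only if a certain probability density attached to the shallow well is a mixture of translates of the corresponding density for the deep well.

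## I. INTRODUCTION

Many iterative methods have a parameter that trades speed of convergence against accuracy of the limit. The customary way of using such a parameter is to move it in one direction only. Chow and Tsitsiklis [CT90] justified this practice for an abstract family of fixed–point iterations indexed by a grid–level: in the worst case, returning to a coarser level gains at most a constant factor. They proposed simulated annealing as an example, with temperature as the grid–level, but observed that one of their assumptions appears to fail for it.

In this paper, we ask whether one–way cooling is optimal for Langevin annealing on a given energy landscape. We show that it generically is not, even in the exponent of the running time.

The classical theory concerns decreasing temperatures. Conditions for convergence are given in [H88] for finite state spaces and in [CHS87, HKS89] for diffusions; see [TZ21] for rates. On finite spaces, Catoni [C92] found that the best monotone schedule needs time of order $\epsilon^{-D}$ to reach error probability $\epsilon$ (see also [T96, CC98]). Here $D$ is the largest ratio, over the nonglobal minima, of depth to excess energy.

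There have been indications that monotonicity can be a real restriction. Nonmonotone optimal schedules were found numerically for a small finite example in [SK91], and mixing zero and infinite temperatures helps on certain benchmark functions [LOW23]. In physics, temperature modulation can drive transport [RBHH96], alter escape rates [GR09], and speed up relaxation [GR20]. The closest idea to ours is the *logarithmic susceptibility* of [SDRV97]: a weak periodic drive changes an activation energy by a Fourier coefficient of the escape path. We are not aware of an earlier result showing that reheating generically improves the optimal annealing exponent, or characterizing when it does.

We now give an informal overview of the results, all of which concern smooth Morse functions on a flat torus.

1. In every dimension, on an open and dense set of landscapes with several local minima, some schedule runs in time $\epsilon^{-D'}$ with $D'<D$. No one–way schedule can do so (Theorems 3.1 and 5.1).
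2. For two wells on the circle, the optimal exponent over all schedules is given by a variational formula, and periodic reheating approaches it (Theorem 6.2).
3. For even two–well landscapes on the circle, one–way cooling has the optimal exponent if and only if $\rho_a=\rho_g*\nu$ for a probability measure $\nu$. Here $\rho_a$ and $\rho_g$ are the normalized rates of energy gain along the escape paths from the shallow and the deep well (Theorem 7.1).

The improvement in the first result can be small, but examples show that the ratio of the two exponents is unbounded.

As in [CT90], an algorithm is a sequence of levels chosen in advance, and its output is its last iterate. Algorithms that select the best of several runs can be much faster; see, e.g., [KM26].

**Outline**

Section 2 defines the model, and Section 3 treats one–way algorithms. Section 4 introduces a reheating algorithm and a sufficient condition for it to do better. Section 5 shows that this condition holds generically. Section 6 proves lower bounds for arbitrary schedules. Section 7 contains the characterization and examples, and Section 8 concludes.

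## II. LANDSCAPES, SCHEDULES, AND ALGORITHMS

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We use $c$ and $K$ for positive constants that may change from line to line and never depend on $\epsilon$ or on the schedule.

**Definition 2.1:** A *landscape* is a function $U\in C^\infty(\mathbb T^d)$ with nondegenerate critical points, exactly one global minimizer $g$, and at least one other local minimizer. The other local minimizers are called *traps*.

We normalize $U(g)=0$. Let $\mathcal M$ be the set of local minimizers, $m=|\mathcal M|$, and $U_i=U(i)$. Let $\Phi_t$ be the flow of $-\nabla U$, and let $\Omega_i$ be the basin of attraction of $i\in\mathcal M$. The basins are open, and their union has full measure. Let $\Lambda(i,j)$ be the infimum, over curves from $i$ to $j$, of the maximum of $U$ on the curve. The depths and the *difficulty* are

$$H_i=\Lambda(i,g)-U_i,\qquad D=D(U)=\max_{i\ne g}H_i/U_i. \tag{2.1}$$

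For $i\neq j$, let $b_{ij}$ be the minimum of $U$ on $\bar\Omega_i\cap\bar\Omega_j$, or $\infty$ if this set is empty. Clearly $b_{ij}\ge\Lambda(i,j)$. Since the closed basins cover every curve, $\Lambda(i,j)$ is the minimum, over chains from $i$ to $j$ in $\mathcal M$, of the largest $b$ along the chain. Fix a minimum spanning tree $\mathcal T$ for the weights $b_{ij}$. The largest weight on its path from $i$ to $j$ is then $\Lambda(i,j)$.

**Definition 2.2:** A *schedule* is a piecewise continuous function $h:[0,N]\to[0,1]$. It is *one–way* if it is nonincreasing. Its *cost* is $N$. Its *error* is $P(X_N\notin\Omega_g)$, where

$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2h(t)}\,dW_t \tag{2.2}$$

and $X_0$ has density proportional to $e^{-U}$. The *complexity* $C(U,\epsilon)$ is the infimum of the costs of schedules with error at most $\epsilon$. The same infimum over one–way schedules is $C_\downarrow(U,\epsilon)$. The *optimal exponent* is

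$$D^*(U)=\limsup_{\epsilon\downarrow0}\frac{\log C(U,\epsilon)}{\log(1/\epsilon)}.$$

If schedules converge in $L^1$, their final states converge in probability. Since $\Omega_g$ is open, we may therefore, at the price of doubling $\epsilon$, replace any schedule by a step function with values in $(0,1]$, preserving monotonicity. Such a step function is a sequence $((t_1,h_1),\ldots,(t_k,h_k))$ as in [CT90]. The fixed point at level $h$ is the Gibbs density, proportional to $e^{-U/h}$.

**Definition 2.3:** A *pulse* is a piecewise continuous function $\theta$ on a compact interval, say $[0,L]$, that is bounded below by a positive constant. We define

$$I_\theta(x)=\int\frac{|\dot x+\nabla U(x)|^2}{4\theta(t)}\,dt,\qquad c_\theta(i,j)=\inf\{I_\theta(x)\mid x(0)=i,\ x(L)\in\Omega_j\}.$$

Let $p_\beta(i,j)$ be the probability that the schedule $\theta/\beta$, started at $i$, ends in $\Omega_j$. The finite–time large deviation principle [FW12] gives

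$$p_\beta(i,j)=e^{-\beta(c_\theta(i,j)+o(1))},\qquad\beta\to\infty. \tag{2.3}$$

(The infima for $\Omega_j$ and $\bar\Omega_j$ agree, as is seen by adding a small linear function of time to a path.)

We often use the identity

$$|\dot x+\nabla U(x)|^2=|\dot x-\nabla U(x)|^2+4\tfrac{d}{dt}U(x). \tag{2.4}$$

It shows that every path starting at $i$ satisfies

$$I_\theta(x)\ge\frac{\max_tU(x(t))-U_i}{\sup\theta},\qquad\text{so that}\qquad c_\theta(i,j)\ge\frac{\Lambda(i,j)-U_i}{\sup\theta}. \tag{2.5}$$

It also shows that any $z\in\bar\Omega_i$ can be reached from $i$ with $I_1$ arbitrarily close to $U(z)-U_i$. For this, follow a flow line backwards, with short connecting segments at its ends.

## III. ONE–WAY ALGORITHMS

We first establish the benchmark. It is the diffusion analogue of Catoni's lower bound [C92].

**Theorem 3.1:** Every landscape satisfies $C_\downarrow(U,\epsilon)\ge\epsilon^{-D+o(1)}$. Equality holds if there is only one trap.

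**Proof:** Let $a$ attain the maximum in Eq. (2.1). Take a regular value $E\in(U_a,\Lambda(a,g))$, and let $O$ be the component of $\{U<E\}$ containing $a$. This set is disjoint from $\Omega_g$.

Consider a one–way step schedule, put $\beta(t)=1/h(t)$, and fix $\beta_0\ge1$. Let $\tau$ be the beginning of the first step with $\beta>\beta_0$, or $N$ if there is none. The function $e^{-\beta U}$ is invariant at temperature $1/\beta$ and decreases with $\beta$. The initial density is at least $e^{-U}$. By induction on the steps, the density of $X_\tau$ is at least $e^{-\beta_0U}$.

Start the process at time $\tau$ from the measure with density $e^{-\beta_0U}1_O$, whose mass is at least $c\beta_0^{-d/2}e^{-\beta_0U_a}$. Kill it on leaving $O$. Its density $f_t$ satisfies

$$f_t\le e^{-\beta_0E}e^{\beta(t)(E-U)}\quad\text{on }O. \tag{3.1}$$

Indeed, the right–hand side is a multiple of the invariant density during each step, and it increases on $O$ between steps.

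Let $\psi$ be smooth and nonincreasing, with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. The function $\Psi_t=\psi(\beta(t)(E-U))$ equals 1 on $\partial O$ and is nonincreasing in $t$ on $\bar O$. Within $\bar O$, it is supported in a layer of volume $O(1/\beta(t))$. On this layer $f_t\le e^{1-\beta_0E}$, and the generator of Eq. (2.2) applied to $\Psi_t$ is $O(\beta(t))$. By Itô's formula, the total killed mass is at most $K(1+N)e^{-\beta_0E}$. The error is therefore at least

$$c\beta_0^{-d/2}e^{-\beta_0U_a}-K(1+N)e^{-\beta_0E}.$$

Choose $\beta_0$ so that the first term is $2\epsilon$. An error of at most $\epsilon$ then forces $1+N\ge\epsilon^{1-E/U_a+o(1)}$. Now let $E\uparrow\Lambda(a,g)$.

If $a$ is the only trap, the spectral gap at temperature $1/\beta$ is $e^{-\beta(H_a+o(1))}$ [HKS89], and the Gibbs probability of $\Omega_a$ is $e^{-\beta(U_a+o(1))}$. A constant temperature thus attains the bound. **Q.E.D.**

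## IV. A REHEATING ALGORITHM

Put $n=\log(1/\epsilon)$, and call a quantity *negligible* if it is $O(e^{-cn^2})$ for some $c>0$. Fix a pulse $\theta$; constants in Lemma 4.1 may depend on it. A *cycle at level $\beta$* consists of the schedule $\theta/\beta$, followed by a rest of length $n^2$ at temperature zero. We always take $\beta$ to be a fixed multiple of $n$. Our algorithms consist of an initial rest and a sequence of cycles.

**Lemma 4.1:** Over $e^{O(n)}$ cycles, the sequence of basins occupied at the ends of the rests has, up to negligible total variation distance, the law of a Markov chain on $\mathcal M$ with transition matrices $p_\beta$.

**Proof:** Fix small disjoint balls around the critical points. We first show that the points whose orbits have not entered the ball of a minimizer by time $t$ form a set of volume $O(e^{-ct})$.

Outside the concentric balls of half the radius, $|\nabla U|$ is bounded below, and each passage from an inner ball to the boundary of the outer one lowers $U$ by a fixed amount. Hence such an orbit spends all but a bounded part of $[0,t]$ in a bounded number of sojourns in the balls of the nonminimal critical points.

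Given $R$, there is $c_R>0$ such that, for large $t$, one of these sojourns has length $u>c_Rt$ and begins at a time $t'<u/R$. Otherwise each length would be at most $\max(c_Rt,Rt')$, and by induction the sojourns could not fill $[0,t]$ up to a bounded remainder.

By hyperbolicity, the points that stay in such a ball for time $u$ lie within $O(e^{-cu})$ of the local stable manifold, so they have volume $O(e^{-cu})$. The map $\Phi_{-t'}$ multiplies volumes by at most $e^{Kt'}$. Taking $R=2K/c$ and summing over the integer parts of $u$ and $t'$ proves the claim. Thus, outside a set of negligible volume, a rest ends within $e^{-cn^2}$ of a minimizer.

By Girsanov's theorem and the Cauchy–Schwarz inequality, a pulse ends in a set $F$ with probability at most $e^{O(n)}\mathrm{vol}(F)^{1/2}$. The exceptional set therefore has negligible probability.

Finally, let a pulse start at a point $x$ within $e^{-cn^2}$ of $i$. The process $X_t-(1-t/L)(x-i)$ starts at $i$, ends at $X_L$, and solves Eq. (2.2) with the drift changed by $O(|x-i|)$. Its relative entropy with respect to the process started at $i$ is $O(n|x-i|^2)$. Pinsker's inequality and a sum over the cycles finish the proof. **Q.E.D.**

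The next lemma is a standard path bound; cf. [F91].

**Lemma 4.2:** Let $P$ be an irreducible stochastic matrix on a set $S\subset\mathcal M$ containing $g$, with $P(i,i)\ge1/2$ and invariant law $\nu$. Suppose that each $i\ne g$ is joined to $g$ by a simple path whose edges $(j,l)$ satisfy $\nu(j)P(j,l)\ge\nu(i)/\tau$. Then

$$|P^t(i,j)-\nu(j)|\le\nu(i)^{-1/2}e^{-t/(4m^2\tau)}.$$

**Proof:** Let $\mathcal E(f)=\frac12\sum\nu(j)P(j,l)(f_j-f_l)^2$. The Cauchy–Schwarz inequality along the paths gives

$$\mathrm{Var}_\nu f\le\sum_i\nu(i)(f_i-f_g)^2\le2m^2\tau\,\mathcal E(f).$$

Since $2P-I$ is a contraction on $L^2(\nu)$, we have $\|Pf\|^2\le\langle f,Pf\rangle=\|f\|^2-\mathcal E(f)$. Iterate, starting from $f=1_{\{j\}}-\nu(j)$. **Q.E.D.**

Call a landscape *simple* if its critical values are distinct and a single trap $a$ attains the maximum in Eq. (2.1). Simple landscapes are open and dense among landscapes, because the $\Lambda(i,j)$ are critical values, and critical values can be perturbed independently.

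For a simple landscape, put $\lambda=\Lambda(a,g)$. There is exactly one critical point $s$ at this level. It has index one and joins two components of $\{U<\lambda\}$, which we call $O_A\ni a$ and $O_G\ni g$. Let $A$ and $G$ be the sets of local minimizers in these components. Given a pulse, define

$$w(i,j)=U_i+c_\theta(i,j),\qquad\Delta=\lambda-\min_{i\in A,\,j\in G}w(i,j).$$

Thus $\Delta$ is the amount by which the pulse lowers the barrier from $A$ to $G$. It suffices that this amount dominate the effect of the pulse on the competing barriers.

**Proposition 4.3:** Every simple landscape has a $C^2$–neighborhood, and constants $\xi_0,M>0$, with the following property. Let $U$ be in this neighborhood, and suppose that for some pulse and some $0<\zeta\le\xi\le\xi_0$:

(i) $w(i,j)\ge\Lambda(i,j)-\xi$ for all $i\ne j$;

(ii) $w(i,j)\ge\Lambda(i,j)-\zeta$ for all distinct $i,j\in A\cup G$ with $(i,j)\notin A\times G$;

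(iii) $w(i,j)\le b_{ij}+\zeta$ for all $i\ne j$;

(iv) $\Delta\ge M\zeta$.

Then $D^*(U)<D(U)$.

**Proof:** Let $\lambda_1>\cdots>\lambda_\ell$ be the distinct values of $\Lambda(i,g)$ for $i\ne g$. Put $S_k=\{i\mid\Lambda(i,g)\le\lambda_k\}$ and $S_{\ell+1}=\{g\}$. Define $k^*$ by $\lambda_{k^*}=\lambda$, so that $S_{k^*}=A\cup G$ and $S_{k^*+1}=G$.

Stage $k$ of the algorithm uses cycles at level $\beta_k=\alpha_kn$, where

$$\alpha_{k^*}=\frac{1+D}{\lambda}=\frac1{U_a},\qquad\alpha_k=\frac{1+D+\sigma}{\lambda_k}\quad(k\ne k^*).$$

Every trap satisfies $H_i\le\Lambda(i,g)D/(1+D)$, with equality only for $a$. Hence $H_i<H_a$ on $G$. Moreover, we can fix $\sigma>0$ so small that $\alpha_k$ increases with $k$ and

$$\alpha_kH_i\le D-\sigma,\qquad i\in S_k,\ k\ne k^*. \tag{4.1}$$

*Invariant laws.* Let $P_k$ be the chain $p_{\beta_k}$ on $S_k$, with jumps out of $S_k$ replaced by holding. Let $\nu_k$ be its invariant law. By Eqs. (2.3) and (2.5), $P_k(i,i)\ge1/2$ for large $n$.

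The Markov chain tree theorem [FW12, Ch. 6] states that $\nu_k(i)$ is proportional to the sum, over spanning trees directed toward $i$, of the products of their transition probabilities. Therefore

$$\nu_k(i)\propto e^{-\beta_k(U_i+w_i+o(1))},$$

where $w_i$ is the least total $w$–weight of such a tree. The restriction of $\mathcal T$ to $S_k$ is a minimum spanning tree of $S_k$ for the weights $\Lambda$. Call its weight $w^*$. Conditions (i) and (iii) give $|w_i-w^*|\le m\xi$, so

$$\nu_k(i)=e^{-\beta_k(U_i+O(\xi))}. \tag{4.2}$$

For $k=k^*$ we need more precision. Let $\lambda-\delta_0<\lambda$ be the largest value of $\Lambda$ within $A$ or within $G$. In a spanning tree with two or more edges between $A$ and $G$, one such edge can be exchanged for an internal edge. The $\Lambda$–weight of that tree is thus at least $w^*+\delta_0$, and for small $\xi$ it cannot attain $w_i$.

In a tree with one crossing edge, that edge points toward the side containing the root. Conditions (ii) and (iii) now give $w_i=w^*-\Delta1_G(i)+O(\zeta)$. For the upper bound, use $\mathcal T$ when $i\in A$. When $i\in G$, use the tree $\mathcal T'$ obtained by replacing the crossing edge of $\mathcal T$ by a pair that attains $\Delta$. Hence

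$$\nu_{k^*}(i)=e^{-\beta_{k^*}(U_i+\Delta1_A(i)+O(\zeta))}, \tag{4.3}$$

where the implied constant depends only on $m$. Note also that $\Delta\le\xi$, by (i).

*Lengths of the stages.* For $k\ne k^*$, apply Lemma 4.2 along $\mathcal T$. By (iii) and Eqs. (4.1)–(4.2), we can take

$$\tau_k=e^{n(D-\sigma+O(\xi))}.$$

For $k=k^*$, apply it along $\mathcal T'$. Consider the exponent $-\beta_{k^*}^{-1}\log[\nu_{k^*}(j)P_{k^*}(j,l)]$ of an edge directed toward $g$. Up to $O(\zeta)$, it is at most $b_{jl}$ within $G$, at most $\lambda$ on the crossing edge, and at most $\lambda-\delta_0+\Delta\le\lambda$ within $A$. We can therefore take

$$\beta_{k^*}^{-1}\log\tau_{k^*}=\max\Big(H_a-\Delta,\ \max_{i\in G}H_i\Big)+O(\zeta)\le H_a-\Delta/2,$$

if $\xi_0$ is small and $M$ is large. Thus $\tau_{k^*}\le e^{n(D-\Delta/(2U_a))}$.

Let stage $k$ consist of $N_k=\lceil n^2\tau_k\rceil$ cycles. The total cost is $O(e^{nD'})$ for some $D'<D$.

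*The error.* Kill the chain if it is ever outside $S_k$ during stage $k$, or outside $S_{k+1}$ at the end of that stage. A surviving chain ends at $g$. By Lemma 4.2, the law of the survivors just before the test at the end of stage $k$ is at most $2\nu_k$.

The mass killed by this test is $o(e^{-n})$. For $k=k^*$ this follows from Eq. (4.3), condition (iv), and $U_i\ge U_a$ on $A$. For the other stages it follows from Eq. (4.2) and $U_i\ge\lambda_k/(1+D)$ on $S_k\setminus S_{k+1}$.

By Eq. (4.2), the law of the survivors at the start of stage $k+1$ is at most

$$e^{n((\alpha_{k+1}-\alpha_k)\lambda_k+O(\xi))}\,\nu_{k+1}.$$

This bound persists throughout the stage, by invariance. If $i\in S_{k+1}$ and $j\notin S_{k+1}$, then $\Lambda(i,j)\ge\lambda_k$, and (i) gives

$$\nu_{k+1}(i)\,p_{\beta_{k+1}}(i,j)\le e^{-n(\alpha_{k+1}\lambda_k-O(\xi))}.$$

The mass killed during the stage is therefore at most

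$$N_{k+1}\,e^{-n(\alpha_k\lambda_k-O(\xi))}\le e^{-n(1+\sigma-O(\xi))},$$

because at least one of $k$ and $k+1$ differs from $k^*$. No mass is killed during stage 1, since $S_1=\mathcal M$. By Lemma 4.1, the error is $o(\epsilon)$.

The requirements on $\sigma$ and $\xi_0$ were finitely many strict inequalities involving the numbers $U_i$ and $\Lambda(i,j)$. They hold uniformly on a $C^2$–neighborhood. **Q.E.D.**

## V. THE GENERIC SUBOPTIMALITY OF ONE–WAY ALGORITHMS

We now come to the main result.

**Theorem 5.1:** For every $d\ge1$, there is a set of landscapes, open and dense among all landscapes in the $C^\infty$ topology, on which $D^*(U)<D(U)$. For each $U$ in this set there is $\delta>0$ such that

$$C(U,\epsilon)\le\epsilon^{\delta}\,C_\downarrow(U,\epsilon)$$

for all sufficiently small $\epsilon$.

The proof has two parts. A smooth landscape hardly responds to a rapid oscillation of the temperature. However, an arbitrarily small ripple on the slope leading out of the trap makes that one slope resonate.

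Fix a simple landscape $U$ and an integer $q\ge2$. For large $\omega$, let

$$\eta=\omega^{-q-1},\qquad\theta(t)=\frac1{1-\eta\cos\omega t}. \tag{5.1}$$

In this section, constants do not depend on $\omega$, and $\mathrm i=\sqrt{-1}$.

Let $Y$ be the differential operator $\nabla U\cdot\nabla$. By induction, $Y^jU$ is a quadratic form in $\nabla U$ with smooth coefficients for every $j\geq1$. Hence

$$|Y^jU|\le K_j|\nabla U|^2,\qquad|\nabla Y^jU|\le K_j|\nabla U|. \tag{5.2}$$

**Lemma 5.2:** For large $\omega$, every path $x$ on an interval $[0,t]$ with $x(0)=i\in\mathcal M$ satisfies

$$I_\theta(x)\ge U(\Phi_1x(t))-U_i-K\eta^2.$$

The constant $K$ and the threshold for $\omega$ are independent of $t$, and are uniform on a $C^{q+3}$–neighborhood of $U$.

**Proof:** Define

$$\phi(t,x)=\mathrm{Re}\Big[e^{\mathrm i\omega t}\sum_{j=1}^{q+1}(\mathrm i/\omega)^jY^jU(x)\Big].$$

The sum in $\partial_t\phi+Y\phi$ telescopes, and Eq. (5.2) gives

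$$\big|\partial_t\phi+Y\phi+\cos(\omega t)|\nabla U|^2\big|\le\omega^{-q-1}|Y^{q+2}U|\le K\eta|\nabla U|^2.$$

Let $S=(1-z)U+\eta\phi$, where $z$ is a constant. Since $\theta=1+\eta\cos\omega t+O(\eta^2)$ and $|\nabla\phi|\le K|\nabla U|$, we obtain

$$\partial_tS-\nabla U\cdot\nabla S+\theta|\nabla S|^2\le\big(-z+K(\eta+z)^2\big)|\nabla U|^2.$$

The right–hand side is nonpositive if $z$ is a suitable constant times $\eta^2$ and $\eta$ is small. Along any path, we then have

$$\frac{|\dot x+\nabla U|^2}{4\theta}\ge\nabla S\cdot(\dot x+\nabla U)-\theta|\nabla S|^2\ge\frac d{dt}S(t,x(t)).$$

Now $S(0,i)=(1-z)U_i$. Moreover, $|\phi|\le K|\nabla U|^2$, whereas

$$U(x)-U(\Phi_1x)=\int_0^1|\nabla U(\Phi_ux)|^2du\ge c|\nabla U(x)|^2.$$

Thus $S(t,x)\ge(1-z)U(\Phi_1x)$ for small $\eta$, and integration proves the lemma. **Q.E.D.**

We also need an upper bound. Delay a path from $i$ by a time chosen uniformly in $[0,2\pi/\omega]$. The mean of its action $I_\theta$ is $I_1$, because $1/\theta$ has mean one. Consequently, in any landscape,

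$$\text{each }z\in\bar\Omega_i\text{ can be reached from }i\text{ with }I_\theta\le U(z)-U_i+\delta,\text{ for any }\delta>0. \tag{5.3}$$

Let $\gamma$ be the solution of $\dot\gamma=\nabla U(\gamma)$ that lies in $O_A$ and tends to $s$ as $t\to\infty$. As $t\to-\infty$, it tends to a critical point $s'\in O_A$. Translate time so that $U(\gamma(0))$ exceeds every critical value below $\lambda$. Fix a small closed ball $B\subset O_A$ around $\gamma(0)$ on which the same is true.

**Lemma 5.3:** For large $\omega$, there is a smooth function $v$, supported in $B$, with $\|v\|_{C^q}=O(1/\omega)$ and the following property. In the landscape $U+v$, some path from a point $i\in A$ into the basin of a point $j\in G$ has

$$I_\theta\le\lambda-U_i-c\,\omega\eta^2.$$

**Proof:** Fix a nonzero smooth function $\varphi\ge0$ supported very near 0, and put $y(t)=\varphi(t)\cos\omega t$. For $x$ near $\gamma(0)$, let $\gamma(t(x))$ be the nearest point of the curve. Let $v(x)$ be $\eta\,y(t(x))$ multiplied by a fixed cutoff in the distance to the curve, equal to 1 near distance zero. Then $\|v\|_{C^q}=O(\eta\omega^q)=O(1/\omega)$.

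Put $\rho=|\dot\gamma|^2$. Along the curve,

$$\nabla(U+v)=(1+\eta y'/\rho)\,\dot\gamma.$$

The same curve is therefore an ascending orbit $\tilde\gamma$ of $U+v$. It reaches $\gamma(t)$ at the time

$$\tilde t(t)=t+\int_{-\infty}^t\big[(1+\eta y'/\rho)^{-1}-1\big]=t-\eta\,\frac{y(t)}{\rho(t)}+O(\eta/\omega).$$

Here we integrated by parts twice and used $\eta\omega^3\le1$. The Fourier coefficient of the rate of energy gain along $\tilde\gamma$ is thus

$$\begin{aligned}F&=\int e^{\mathrm i\omega\tilde t(t)}(\rho+\eta y')\,dt\\&=\int e^{\mathrm i\omega t}\rho\,dt+\eta\int e^{\mathrm i\omega t}(y'-\mathrm i\omega y)\,dt+O(\eta).\end{aligned}$$

By Eq. (5.2), every derivative of $\rho$ is bounded by a multiple of the integrable function $\rho$. The first integral is therefore $O(\omega^{-q-1})=O(\eta)$. The second integral equals

$$-2\mathrm i\omega\int e^{\mathrm i\omega t}y\,dt=-\mathrm i\omega\int\varphi\,dt+O(1).$$

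Hence $|F|\ge c\,\omega\eta$.

When $\tilde\gamma$ is delayed by $t_0$, its action is $\lambda-U(s')-\eta\,\mathrm{Re}(e^{\mathrm i\omega t_0}F)$. For the best phase, this equals $\lambda-U(s')-\eta|F|$.

The perturbation does not change the critical points or the sets $O_A,O_G$. So, for the basins of $U+v$, we have $s'\in\bar\Omega_i$ for some $i\in A$, and $s\in\bar\Omega_j$ for some $j\in G$. Travel from $i$ to $s'$ using Eq. (5.3), and wait there at no cost for the right phase. Then follow a long finite part of $\tilde\gamma$, and step into $\Omega_j$. The connecting segments can have arbitrarily small action. **Q.E.D.**

**Proof of Theorem 5.1:** Let $V=U'+v$, where $\omega$ is large and $U'$ lies in a sufficiently small $C^{q+3}$–neighborhood of $U$, which may depend on $\omega$. The functions $V$ and $U'$ have the same critical points and critical values. They also have the same $\Lambda(i,j)$, because these numbers are critical values and move by at most $\|v\|_\infty$.

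We verify the conditions of Proposition 4.3 for $V$, with the pulse (5.1) on a long interval $[0,L]$. We take $\xi=O(\eta)$ and $\zeta=K\eta^2$, with $K$ from Lemma 5.2.

Condition (i) follows from Eq. (2.5). Condition (iii) follows from Eq. (5.3) when $L$ is large.

For (ii), take a path from $i$ into $\Omega_j$, and extend it at no cost by the gradient flow of $V$. Until it meets $B$, its actions for $V$ and for $U'$ coincide, so Lemma 5.2 applies with the flow $\Phi'$ of $U'$. There are three cases.

(a) The path never meets $B$. Then the curve $\Phi_1'x(t)$ runs from $i$ to $j$, so it reaches the level $\Lambda(i,j)$. Lemma 5.2 gives (ii).

(b) The path meets $B$, and $i\in G$. By the first meeting time, $\Phi'_1x(t)$ has passed from $O_G$ to $O_A$. It has therefore reached the level $\lambda\ge\Lambda(i,j)$, and Lemma 5.2 again gives (ii).

(c) The path meets $B$, and $i,j\in A$. Then $\min_BV$ exceeds $\Lambda(i,j)$ by a fixed amount, and Eq. (2.5) gives (ii) for small $\eta$.

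For (iv), take the path of Lemma 5.3 and translate it so that it starts at the corresponding minimizer of $V$. If $U'$ is close enough to $U$, the translated path still ends in the corresponding basin, and its action changes arbitrarily little. Hence $\Delta\ge c\,\omega\eta^2/2\ge M\zeta$ for large $\omega$.

Thus $U+v$ is an interior point of the set $\{D^*<D\}$, and $\|v\|_{C^q}\to0$ as $\omega\to\infty$. Since $q$ is arbitrary and simple landscapes are dense, the interior of this set is dense. The last assertion follows from Theorem 3.1. **Q.E.D.**

## VI. LOWER BOUNDS AND THE OPTIMALITY OF PERIODIC REHEATING

We now consider arbitrary schedules. We take $h$ to be a positive step function on $[0,N]$, and extend it by zero after time $N$. The extension does not change the basin that the process occupies.

A *control* $u$ drives the equation $\dot x=-\nabla U(x)+u$ at *price* $J(u)=\int|u|^2/(4h)$. It must vanish where $h$ does. On a time window of length $L$, let $Z=\int\sqrt{2h}\,dW$. For $\xi,\delta>0$, and with distances in the supremum norm,

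$$P\Big(\big\|Z-\textstyle\int u\big\|\le\xi\Big)\ge c\,e^{-J(u)}, \tag{6.1}$$

$$P\Big(\big\|Z-\textstyle\int u\big\|>\xi\ \text{ for every }u\text{ with }J(u)\le I\Big)\le Ke^{-I/(1+\delta)}. \tag{6.2}$$

The constants depend on $L,\xi,\delta,d$, but not on $h$. Indeed, $Z$ is a Brownian motion run for time at most $2L$, so $P(\|Z\|\le\xi)\ge c$. Equation (6.1) follows from the Cameron–Martin formula and symmetry. Equation (6.2) follows from Borell's inequality [B75], applied with $t=\sqrt{2I}$. That inequality states that enlarging a set of Gaussian measure $\mathsf N(z)$ by the Cameron–Martin ball of radius $t$ gives measure at least $\mathsf N(z+t)$, where $\mathsf N$ is the standard normal distribution function.

By Gronwall's inequality, the process stays within $O(\xi)$ of the controlled path on the event in Eq. (6.1).

Put $\bar h_k=\int_k^{k+1}h$. With the control $u=hz$, where $z\in\mathbb R^d$ is constant, the displacement over $[k,k+1]$ is $\bar h_kz$ plus a uniformly bounded continuous function of $z$. Brouwer's theorem therefore shows that

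$$\text{any point can be driven to any other during }[k,k+1]\text{ at price at most }K/\bar h_k. \tag{6.3}$$

**Theorem 6.1:** For every landscape there is $c>0$ such that $C(U,\epsilon)\ge\epsilon^{-c}$ for small $\epsilon$.

**Proof:** Let $B$ be a small closed ball around a trap, which $\Phi_1$ maps into its interior. From $B$ at time $k$, the probability of being outside $B$ at time $k+1$ is at most $Ke^{-c/\bar h_k}$. Consider the last $k$ for which this bound exceeds $1/(2N+2)$. If there is none, the error is at least $P(X_0\in B)/2$. Otherwise, Eqs. (6.1) and (6.3) give

$$P(X_{k+1}\in B)\ge ce^{-K/\bar h_k}\ge c(N+1)^{-K}.$$

At least half of this mass remains in $B$ at all later integer times. **Q.E.D.**

For a landscape with a single trap $a$, define

$$\kappa=\sup_\theta\frac{c_\theta(g,a)}{c_\theta(a,g)},$$

where the supremum is over all pulses.

**Theorem 6.2:** Suppose that $U$ has a single trap. Then $1+1/D\le\kappa<\infty$ and $D^*(U)\le1/(\kappa-1)$. If in addition $d=1$, then

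$$C(U,\epsilon)=\epsilon^{-1/(\kappa-1)+o(1)}.$$

**Proof:** Long constant pulses give $\kappa\ge\Lambda(a,g)/H_a=1+1/D$.

Take a pulse with $c_\theta(g,a)>c_\theta(a,g)$ and any $\delta>0$. Repeat its cycle $\lceil n^2/p_\beta(a,g)\rceil$ times at the level

$$\beta=\frac{(1+\delta)n}{c_\theta(g,a)-c_\theta(a,g)}.$$

By Lemma 4.1, the error is at most $p_\beta(g,a)/p_\beta(a,g)$ plus a negligible term, and so it is $o(\epsilon)$. This proves the upper bound. Theorem 6.1 then shows that $\kappa<\infty$.

For the lower bound, let $d=1$ and fix $\delta>0$. For $i\in\{a,g\}$, let $B_i$ be the closed interval of radius $r$ around $i$. Let $Q_i$ be the set of points of $\Omega_i$ at distance at least $r$ from both maxima.

**Lemma 6.3:** The following holds for small $r$, uniformly in $h$. If a control of price $I$ drives some point of $B_i$ out of $Q_i$, then every point of $B_i$ can be driven into $Q_j$, $j\ne i$, during the same time interval and at price at most $(1+\delta)I$.

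**Proof:** Lift the circle to the line, and suppose that the given path $x$ exits toward the maximum $s>i$. The function

$$z(x)=U'(x)\Big(\frac1{s-x}-\frac1{x-i}\Big)$$

is smooth on $[i,s]$. It satisfies $z(i)<0<z(s)$, and $z'U'-zU''>0$ on the whole closed interval. For small $\mu>0$, the map $\psi(x)=x+\mu z(x)$ therefore satisfies

$$0<\psi'\le\sqrt{1+\delta},\qquad U'\circ\psi\le\psi'U'\qquad\text{on }[i,s].$$

For small $r$, we also have $\psi(i+r)\le i-r$ and $\psi(s-r)\ge s+r$.

Let $[t_0,t_1]$ be an interval during which $x$ crosses from $i+r$ to $s-r$ while staying between these points. There $y=\psi(x)$ satisfies

$$\dot y\le-U'(y)+\sqrt{1+\delta}\,u_+.$$

From any point of $B_i$, follow the flow until $t_0$, and then apply the control $\sqrt{1+\delta}\,u_+$. By comparison with $y$, the new path reaches $s+r$ by time $t_1$. Switch off the control at that moment. **Q.E.D.**

Fix such an $r$.

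**Lemma 6.4:** There is $c_1>0$ such that $P(X_k\in B_a\cup B_g)\ge c_1$ for all schedules and all integers $k\ge0$.

**Proof:** Choose a smooth function $\chi\le1$ with $\chi'U'\ge0$, which equals 1 exactly at the two maxima of $U$ and has $\chi''<0$ there. Then $\chi''\le K(1-\chi)-c$. By Itô's formula, $y(t)=1-E\chi(X_t)$ satisfies $\dot y\ge h(c-Ky)$, so $y$ is bounded away from zero.

Thus, at every time, $X_t$ is a fixed distance from the maxima with probability bounded below. The flow brings such points well inside $B_a\cup B_g$ in a fixed time, and Eq. (6.1) with $u=0$ applies. For the finitely many earlier $k$, use the initial mass near $g$. **Q.E.D.**

Choose an integer $L_0$ such that $\Phi_{L_0}Q_a$ lies within $r/4$ of $a$. Let $L$ be a large multiple of $L_0$, and put $L'=L+L_0$. Let $F_k$ be the event that, for some starting point in $B_a$ at time $k$, the solution is outside $B_a$ at all the times $k+1,\ldots,k+L$. It depends only on the noise in $[k,k+L]$. Put $e_k=P(F_k)$, which vanishes for $k\ge N$.

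With $\kappa'=(1+\delta)^4\kappa$, we claim that

$$P(X_{k+L'}\in B_a\mid X_k=x)\ge c\,e_k^{\kappa'},\qquad x\in B_a\cup B_g. \tag{6.4}$$

For $x\in B_a$, use the zero control in Eq. (6.1). So let $x\in B_g$ and $e_k>0$. Put $I=(1+\delta)\log(2K/e_k)$, with $K$ from Eq. (6.2). Some noise path in $F_k$ then lies within $\xi$ of the integral of a control of price at most $I$. For small $\xi$, this control keeps a path from $B_a$ more than $r/2$ away from $a$ at the times $k+1,\ldots,k+L$.

Suppose that this path leaves $Q_a$. Let $\theta$ be the restriction of $h$ to $[k,\min(k+L,N)]$. Lemma 6.3 gives $c_\theta(a,g)\le(1+\delta)I$. By the definition of $\kappa$, a control of price at most $(1+\delta)^2\kappa I$ drives $g$ into $\Omega_a$. By Lemma 6.3 again, $x$ can be driven into $Q_a$ at price at most $(1+\delta)^3\kappa I$.

Suppose instead that the path stays in $Q_a$. Then $\int|u|\ge c_0$ on each of the $L/L_0$ blocks of length $L_0$, where $c_0>0$ does not depend on $L$. Some block has price at most $IL_0/L$. By the Cauchy–Schwarz inequality, it contains a unit interval with $\bar h_l\ge c_0^2L/(4IL_0^2)$. If $L$ was chosen large enough, Eq. (6.3) drives $x$ to $a$ at price at most $I$.

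In both cases, follow the flow for a further time $L_0$ and apply Eq. (6.1). This proves Eq. (6.4).

Now let the schedule have error at most $\epsilon$, with $\epsilon$ small. If $X_k\in B_a$ and no $F_l$ with $l\ge k$ occurs, then the process returns to $B_a$ infinitely often, so $X_N\in\Omega_a$. It follows that $\sum_ke_k>1/2$, since otherwise the error would be at least $P(X_0\in B_a)/2$.

Let $k_0$ be the largest integer with $\sum_{k\ge k_0}e_k>1/2$. Let $T$ be the first integer time after $k_0$ at which the process is in $B_a$. The Markov property gives $P(T<\infty)\le2\epsilon$. For $k\ge k_0$, consider the event

$$\{T>k,\ \ X_k\in B_a\cup B_g,\ \ X_{k+L'}\in B_a\}.$$

By Lemma 6.4 and Eq. (6.4), its probability is at least $(c_1-2\epsilon)\,c\,e_k^{\kappa'}$. It implies $k<T\le k+L'$, so at most $L'$ of these events occur together. Summing and using convexity, we obtain

$$2L'\epsilon\ge c\sum_{k\ge k_0}e_k^{\kappa'}\ge c\,(N+1)^{1-\kappa'}.$$

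Letting $\delta\downarrow0$ completes the proof of Theorem 6.2. **Q.E.D.**

## VII. A CHARACTERIZATION AND EXAMPLES

Let $U$ be a landscape on the circle with a single trap $a$. Assume either that its two maxima have different heights, or that $U$ is even. In the first case, let $s$ be the lower maximum. In the second case, the two barriers are mirror images, and $s$ is either maximum.

For $i\in\{a,g\}$, let $\gamma_i$ be the solution of $\dot\gamma=U'(\gamma)$ that runs from $i$ to $s$, and define

$$E_i=U(s)-U_i,\qquad\rho_i(t)=\dot\gamma_i(t)^2/E_i.$$

Each $\rho_i$ is a probability density on $\mathbb R$, defined up to translation. By Theorems 3.1 and 6.2, one–way cooling has the optimal exponent exactly when $\kappa=E_g/E_a$. The next theorem identifies this condition with the convolution order, familiar from Blackwell's comparison of experiments [B53] in the case of location families.

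**Theorem 7.1:** Under these assumptions, if $D^*(U)=D(U)$, then $\rho_a=\rho_g*\nu$ for some probability measure $\nu$. If $U$ is even, the converse also holds.

**Proof:** Suppose first that $U$ is even and $\rho_a=\rho_g*\nu$. Take any pulse and any path from $a$ into $\Omega_g$ of finite action. By symmetry, we may assume that the path passes from $a$ to $s$ during an open time interval on which it lies strictly between them. Write $x(t)=\gamma_a(\tau(t))$ on this interval. Then $\dot x+U'(x)=\dot\gamma_a(\tau)(\dot\tau+1)$, so the action is linear in $\rho_a$:

$$I_\theta(x)\ge E_a\int\rho_a(\tau)\frac{(\dot\tau+1)^2}{4\theta}\,dt=E_a\int\nu(dy)\int\rho_g(\tau-y)\frac{(\dot\tau+1)^2}{4\theta}\,dt.$$

For some $y$, the path $\gamma_g(\tau(t)-y)$, extended by constants, thus goes from $g$ to $s\in\bar\Omega_a$ with action at most $(E_g/E_a)I_\theta(x)$. Hence $\kappa\le E_g/E_a$, and $D^*=D$.

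Suppose now that no such $\nu$ exists. The measures $\rho_g*\nu$, with $\nu\ge0$ of mass at most one, form a convex, weak–* compact set that does not contain $\rho_a$. By separation, there are a continuous compactly supported function $f$ and a number $b$ with

$$\int f\rho_a>b>\sup_y\int f(t)\rho_g(t-y)\,dt. \tag{7.1}$$

Use the pulse $\theta=1/(1-\eta f)$ on $[-L,L]$, with $\eta>0$ small. Following $\gamma_a$ shows that

$$\limsup_{L\to\infty}c_\theta(a,g)\le E_a\Big(1-\eta\int f\rho_a\Big).$$

To obtain $\kappa>E_g/E_a$, it suffices to show that $c_\theta(g,a)\ge E_g(1-\eta b)$ for small $\eta$ and all $L$.

If this fails, there are $\eta_k\to0$ and paths $x_k$ from $g$ into $\Omega_a$ such that

$$\int(1-\eta_kf)\,\mu_k<E_g(1-\eta_kb),\qquad\mu_k=\tfrac14(\dot x_k+U'(x_k))^2. \tag{7.2}$$

By Eq. (2.5), or by symmetry, we may assume that they pass through $s$. Keep only a passage from $g$ to $s$, and extend it by constants to $\mathbb R$. Equation (2.4) gives

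$$\int\mu_k=E_g+\tfrac14\int(\dot x_k-U'(x_k))^2.$$

Together with Eq. (7.2), this shows that $\int f\mu_k>E_gb$ and that $\dot x_k-U'(x_k)\to0$ in $L^2$.

Choose $y_k$ with $x_k(y_k)=\gamma_g(0)$. By Gronwall's inequality, $x_k(y_k+\cdot)\to\gamma_g$ locally uniformly. Hence $\mu_k(y_k+\cdot)\to E_g\rho_g$ locally in $L^1$. The convergence holds in $L^1(\mathbb R)$, because the total masses converge. This contradicts Eq. (7.1). **Q.E.D.**

### A flat global minimum

Under the assumptions of this section, reheating improves the exponent whenever

$$U''(g)<U''(a).$$

Indeed, as $t\to-\infty$, the density $\rho_i(t)$ is of exact order $e^{2U''(i)t}$. Every mixture $\rho_g*\nu$ is then at least $c\,e^{2U''(g)t}$, and so cannot equal $\rho_a$. No ripple is involved, and $U$ may be a trigonometric polynomial.

### A wide global basin

Consider a single trap in any dimension, and put $d_a=\mathrm{dist}(a,\Omega_g)$ and $d_g=\mathrm{dist}(g,\Omega_a)$. For the pulse $\theta=1/L$ on $[0,L]$, the drift becomes irrelevant as $L\to0$, and the two costs tend to $d_a^2/4$ and $d_g^2/4$. If $d_g>d_a$, Theorem 6.2 gives

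$$D^*(U)\le\frac{d_a^2}{d_g^2-d_a^2}.$$

This bound does not involve the energies. On the circle, we can narrow the trap while keeping all critical values fixed. Then $D$ is unchanged, while $D^*$ becomes arbitrarily small.

### Similar wells

Let $F$ be smooth on $[0,1]$, with $F'>0$ in the interior. Suppose that for some $b>0$, $F(y)=by^2$ near 0 and $F(y)=F(1)-b(1-y)^2$ near 1. Choose $\ell_g>\ell_a>0$ with $\ell_g+\ell_a=1/2$, and put $s=\ell_g$. Define an even landscape by

$$U(s-\ell_gy)=U(s)-\ell_g^2F(y),\qquad U(s+\ell_ay)=U(s)-\ell_a^2F(y),\qquad y\in[0,1].$$

Then $\rho_a=\rho_g$, so $D^*=D$ by Theorem 7.1. Every positive depth and excess energy can be obtained in this way.

Thus Theorem 5.1 cannot be extended to all landscapes. Moreover, among two–well landscapes on the circle with a prescribed depth and excess energy, one–way cooling has the optimal worst–case exponent. This is the counterpart, for annealing, of the theorem of [CT90].

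## VIII. DISCUSSION

Catoni's difficulty depends only on the heights of the critical points. A nonmonotone schedule can also exploit how quickly each slope is climbed. We have shown that this is enough to improve the exponent of Langevin annealing on an open and dense set of landscapes. For even double wells on the circle, a convolution identity describes exactly when it is not.

The genericity in Theorem 5.1 is topological. The theorem gives no uniform lower bound on the gain, and its schedules are tuned to the landscape, as the competing one–way schedules are allowed to be. We have not determined $D^*$ for several traps or in higher dimensions. It would also be interesting to know whether a useful pulse can be learned from an observed trajectory.
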